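# A Short Proof of Multi-Step Quadratic Convergence for a Parallel Partial Hessian Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main convergence theorem of Byrd, Schnabel, and Shultz (1987). The theorem concerns a linesearch method in $n=mq$ variables that makes a block BFGS update with $q$ exact Hessian-vector products at each iterate. Started close enough to a global minimizer at which the Hessian is positive definite and locally Lipschitz, the method converges $m$-step Q-quadratically and 1-step Q-superlinearly. The proof rests on the observation that the projections belonging to any $m$ successive updates have product zero, whether or not the function is quadratic. It uses only linear algebra and Taylor's theorem. The same argument gives the same rates for the variant with a temporary secant update when $m\ge 2$, a restriction that we show cannot be dropped.

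## 1. Introduction.

This paper gives a short, self-contained proof of the rate of convergence of a quasi-Newton method for the problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

The method is due to Byrd, Schnabel, and Shultz (1987), whose report we refer to as BSS. It was designed for a parallel computer that can obtain, along with each gradient, the product of the Hessian with $q$ vectors, where $n=mq$. These vectors are chosen orthogonal to the products found in the preceding $m-1$ iterations, and the new products enter the Hessian approximation through a block BFGS update.

The main result of BSS is their Theorem 3.1. It assumes exact derivatives and a strict global minimizer, at which the Hessian is taken to be positive definite and locally Lipschitz. It asserts local $m$-step Q-quadratic and 1-step Q-superlinear convergence for every positive definite initial matrix. Their Theorem 3.2 asserts the same for a variant with a temporary secant update.

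The proof in BSS, the only one known to us, treats the update directions as approximately conjugate. It follows the error of the Hessian approximation along each block of directions through $m$ updates, and then bounds the inverse of the matrix of directions. This estimate requires bounded condition numbers, which are supplied by eigenvalue inequalities in the manner of Fletcher (1970) and an induction over cycles of $m$ steps. Convergence is then drawn from Byrd and Nocedal (1986), acceptance of unit steps from Dennis and Moré (1977), and the effect of the secant update from Broyden, Dennis, and Moré (1973).

We replace approximate conjugacy by an exact identity. Each update multiplies the old *inverse* approximation on both sides by a projection, and the rule for choosing the directions makes the product of $m$ successive projections zero. The old matrix therefore disappears after $m$ updates, however ill-conditioned it was. No matrix of directions has to be inverted, there is no induction over cycles, and none of the four results just cited is needed. A crude bound on the matrices is used only for the first $m$ steps.

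The algebraic ingredients are known.

- The block update is due to Schnabel (1983). Its inverse form appears in Gower and Gondzio (2014) and Gao and Goldfarb (2018). Writing several BFGS updates as a product is familiar from Nocedal (1980).
- The projection form of the error underlies the analysis of randomized updates by Gower and Richtárik (2017), which Kovalev, Gower, Richtárik, and Rogozin (2020) extend to a changing Hessian.
- Finite termination under one-sided conjugacy goes back at least to Stewart (1973). The vanishing of a product of projections like ours is implicit in Proposition 2.1 of Gower and Gondzio (2014), and Ji (2025) proves termination by counting null space dimensions, as we do.

The termination results in the last item concern a fixed linear system or target matrix. Our contribution is to notice that the identity holds exactly along the BSS iteration for a nonquadratic function, and that it yields their theorem directly. Recently Kumada, Marumo, and Takeda (2026) obtained an estimate analogous to our (3.8) for a different BFGS method, whose directions come from exact generalized eigenvectors.

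In Section 2 we state the two algorithms. Section 3 contains the proofs, and Section 4 comments on them. We first fix some notation.

**Notation**

We write $g=\nabla f$, $H=\nabla^2 f$, $g_k=g(x_k)$, and $H_*=H(x_*)$. Vector norms are Euclidean and matrix norms are the induced ones. Positive definite matrices are symmetric, and $A\preceq B$ means that $B-A$ is positive semidefinite. For positive definite $B$, put

$$\nu(B)=\max\{\|B\|,\|B^{-1}\|\}\ge 1 .$$

A sequence converging to $x_*$ does so *1-step Q-superlinearly* if $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$, and *$m$-step Q-quadratically* if $\|x_{k+m}-x_*\|=O(\|x_k-x_*\|^2)$. A run that stops at $x_*$ counts as having both properties.

## 2. Algorithms.

In this section we state the methods that BSS call (CB) and (CBT). As in their analysis, all derivative values are exact. Both methods use the block BFGS formula

$$\Phi(B,U,V)=B-BU(U^TBU)^{-1}U^TB+V(U^TV)^{-1}V^T,$$

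and both call a step $s$ from $x_k$ *acceptable* if

$$f(x_k+s)-f(x_k)\le \alpha\, g_k^Ts \tag{2.1}$$

and

$$g(x_k+s)^Ts\ge \beta\, g_k^Ts. \tag{2.2}$$

These are the standard forms. We have corrected a sign in (2.1) of BSS and a missing inverse in their (2.5).

**Algorithm 2.1.**

0) Take $0<\alpha<\frac12$, $\alpha<\beta<1$, a point $x_1$, and a positive definite $B_1$. Set $k:=1$.

1) If $g_k=0$, stop. Otherwise compute the direction $d_k$ as specified below.

2) Set $\mu_k:=1$ if $d_k$ is acceptable. Otherwise take any $\mu_k>0$ for which $\mu_kd_k$ is acceptable.

3) Set $s_k:=\mu_kd_k$ and $x_{k+1}:=x_k+s_k$.

4) Choose an $n\times q$ matrix $U_{k+1}$ of rank $q$ that obeys (2.3), and set $V_{k+1}:=H(x_{k+1})U_{k+1}$.

5) Set $B_{k+1}:=\Phi(B_k,U_{k+1},V_{k+1})$ and $k:=k+1$, and go to 1).

As in BSS, the linesearch is assumed to return an acceptable step. Their safeguard for indefinite $U_k^TV_k$ is omitted, since it is never invoked in the runs we analyze.

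**Conjugate directions**

Each block of directions is orthogonal to the preceding $m-1$ blocks of products:

$$V_i^TU_j=0\qquad\text{for } 2\le i<j<i+m. \tag{2.3}$$

This puts at most $n-q$ linear constraints on each column of $U_j$, so a choice of rank $q$ exists. Any such choice is allowed. Algorithm 2.1(CB) takes $d_k=-B_k^{-1}g_k$.

**Temporary secant update**

Algorithm 2.1(CBT) takes $d_k=-\bar B_k^{-1}g_k$, where $\bar B_1=B_1$ and

$$\bar B_k=\Phi(B_k,\;s_{k-1},\;g_k-g_{k-1})\qquad\text{for } k\ge2.$$

Step 5) still updates $B_k$, not $\bar B_k$.

## 3. Convergence Analysis.

In this section we prove two lemmas about the matrices and then the two convergence theorems. The standing assumptions are as follows.

**Assumptions 3.1.**

The function $f$ is twice continuously differentiable near a local minimizer $x_*$, the Hessian $H$ is Lipschitz continuous near $x_*$, and $H_*$ is positive definite.

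BSS speak of a strict local minimum, and their proofs take this to include positive definiteness of $H_*$. That reading is necessary. For $f(x)=x^4$, $n=q=1$, and $\beta=0.9$, method (CB) gives only $x_{k+1}=\frac23x_k$ for $k\ge2$.

Let $T=H_*^{1/2}$. The substitution $x\to T(x-x_*)$, together with $B\to T^{-1}BT^{-1}$, $U\to TU$, and $V\to T^{-1}V$, preserves both algorithms and both rates of convergence. In the lemmas and proofs we therefore take

$$x_*=0,\qquad f(x_*)=0,\qquad H_*=I.$$

Fix $L>0$ and a ball $N=\{x:\|x\|\le r\}$ on which

$$\|H(x)-I\|\le L\|x\|\le\tfrac12 .$$

Then $f$ is strictly convex on $N$, and for $x\in N$ Taylor's theorem gives

$$\|g(x)-x\|\le L\|x\|^2,\qquad \left|f(x)-\tfrac12\|x\|^2\right|\le L\|x\|^3. \tag{3.1}$$

**Definition**

For $k>m$, let $\delta_k=\max\{\|x_j\|:k-m<j\le k\}$, the largest of the last $m$ errors.

The first lemma records the standard effect of one update on the inverse matrix.

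**Lemma 3.1.**

*Let $B$ be positive definite, let $U$ have full column rank, and let $A$ be symmetric with $\|A-I\|\le\eta\le\frac12$. Put $B_+=\Phi(B,U,AU)$, $G=U(U^TAU)^{-1}U^T$, and $P=I-GA$. Then $B_+$ is positive definite, $\|P\|^2\le3$, $\nu(B_+)\le5\nu(B)$, and*

$$B_+^{-1}-I=P(B^{-1}-I)P^T+R,\qquad\text{where } \|R\|\le8\eta. \tag{3.2}$$

**Proof.** Write $B_+=C+AGA$, where $C=B-BU(U^TBU)^{-1}U^TB$. From $CU=0$ and $GAG=G$ we get $B_+G=AG$ and $B_+P=C$. From $PU=0$ we get $CB^{-1}P^T=P^T$. Hence $B_+(PB^{-1}P^T+G)=P^T+AG=I$, and so

$$B_+^{-1}=PB^{-1}P^T+G,\qquad A^{-1}=PA^{-1}P^T+G. \tag{3.3}$$

The second equation is the case $B=A$ of the first, since $\Phi(A,U,AU)=A$.

All terms in (3.3) are positive semidefinite, so $B_+$ is positive definite. Since $\frac23I\preceq A^{-1}\preceq2I$, the second equation gives $\|P\|^2\le3$ and $G\preceq A^{-1}$. Thus $\|B_+^{-1}\|\le3\|B^{-1}\|+2$ and $B_+\preceq B+A$, whence $\nu(B_+)\le5\nu(B)$.

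Subtracting the two equations gives (3.2) with $R=D-PDP^T$, where $D=A^{-1}-I$ has norm at most $2\eta$. □

The next lemma is the central step. Its constant does not depend on $B_1$ or on any condition number of the matrices $B_j$.

**Lemma 3.2.**

*Let Assumptions 3.1 hold, and put $c=4\cdot3^mL$. In either algorithm, if $k>m$ and $x_1,\dots,x_k\in N$, then*

$$\|B_k^{-1}-I\|\le c\,\delta_k. \tag{3.4}$$

**Proof.** Lemma 3.1 applies in turn to the updates that produce $B_2,\dots,B_k$, with $A=H(x_j)$ and $\eta=L\|x_j\|$. Call the resulting matrices $P_j$ and $R_j$, so that

$$P_j=I-U_j(U_j^TV_j)^{-1}V_j^T.$$

Let $l=k-m$, $Q_l=I$, and $Q_j=P_j\cdots P_{l+1}$ for $l<j\le k$. We claim that $Q_k=0$.

By (2.3), $P_iU_j=U_j$ for $l<i<j\le k$, while $P_jU_j=0$. Hence

$$Q_{j-1}U_j=U_j,\qquad Q_jU_j=0.$$

The null space of $Q_j=P_jQ_{j-1}$ therefore contains both the null space of $Q_{j-1}$ and the range of $U_j$, and these two subspaces meet only in $0$. So each factor raises the dimension of the null space by at least $q$. Since $mq=n$, the claim follows.

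Now apply (3.2) $m$ times:

$$B_k^{-1}-I=Q_k(B_l^{-1}-I)Q_k^T+\sum_{j=l+1}^{k}(P_k\cdots P_{j+1})\,R_j\,(P_k\cdots P_{j+1})^T,$$

where an empty product is $I$. The first term is zero, and the sum has norm at most $8L\delta_k(1+3+\dots+3^{m-1})\le c\,\delta_k$. □

We can now prove Theorem 3.1 of BSS. The global minimum is not required to be strict.

**Theorem 3.1.**

*Let Assumptions 3.1 hold, and let $f(x)\ge f(x_*)$ for all $x$. To each positive definite $B_1$ there corresponds an $\varepsilon>0$ such that every run of Algorithm 2.1(CB) with $\|x_1-x_*\|<\varepsilon$ converges to $x_*$, both $m$-step Q-quadratically and 1-step Q-superlinearly.*

**Proof.** The algorithm can stop in $N$ only at $x_*=0$, so we may suppose that the iterates considered below are nonzero.

We first treat the steps with $k>m$. Suppose that $x_1,\dots,x_k\in N$, and let $z=x_k+d_k$ be the first trial point. Since

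$$z=(x_k-g_k)-(B_k^{-1}-I)g_k,$$

the bounds (3.1) and (3.4) give $\|z\|\le c_1\delta_k\|x_k\|$, with $c_1=L+2c$. If $c_1\delta_k\le\frac12$, then $z\in N$. Using (3.1), $d_k=z-x_k$, and $\|x_k\|\le\delta_k$, we then obtain

$$\frac{g_k^Td_k}{\|x_k\|^2}=-1+O(\delta_k),\qquad \frac{f(z)-f(x_k)}{\|x_k\|^2}=-\frac12+O(\delta_k),\qquad \frac{g(z)^Td_k}{\|x_k\|^2}=O(\delta_k),$$

with constants that depend only on $L$ and $c$. Because $\alpha<\frac12$ and $\beta>0$, the step $d_k$ satisfies (2.1) and (2.2) when $\delta_k$ is small, and then $x_{k+1}=z$. So there is a $\rho\in(0,r]$, depending only on $r,L,c,\alpha,\beta$, such that

$$k>m \text{ and } \|x_1\|,\dots,\|x_k\|\le\rho\quad\Longrightarrow\quad\|x_{k+1}\|\le c_1\delta_k\|x_k\|\le\tfrac12\|x_k\|. \tag{3.5}$$

Next we show that the first $m$ steps are short. Suppose that $k\le m$ and $x_1,\dots,x_k\in N$. By Lemma 3.1, $B_k$ is positive definite and

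$$\nu(B_k)\le M,\qquad\text{where } M=5^m\nu(B_1). \tag{3.6}$$

Hence $-g_k^Ts_k\ge\mu_k\|g_k\|^2/M\ge\|g_k\|\,\|s_k\|/M^2$. By (2.1), the bound $f\ge0$, and convexity on $N$,

$$\frac{\alpha}{M^2}\|g_k\|\,\|s_k\|\le f(x_k)-f(x_{k+1})\le f(x_k)\le g_k^Tx_k\le\|g_k\|\,\|x_k\|. \tag{3.7}$$

Thus $\|x_{k+1}\|\le K\|x_k\|$, with $K=1+M^2/\alpha$.

Take $\varepsilon=\rho/K^m$. By induction, $x_1,\dots,x_{m+1}$ have norm at most $\rho$, and (3.5) then applies to every $k>m$ in turn. So the errors are at least halved at each step from $x_{m+1}$ on, and $x_k\to0$. For $k\ge2m$ this monotonicity gives $\delta_k=\|x_{k-m+1}\|$, and (3.5) becomes

$$\|x_{k+1}\|\le c_1\|x_{k-m+1}\|\,\|x_k\|\le c_1\|x_{k-m+1}\|^2. \tag{3.8}$$

The first inequality gives 1-step Q-superlinear convergence, and the second gives $m$-step Q-quadratic convergence. □

The temporary secant update is one more instance of Lemma 3.1, so it needs no separate theory.

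**Theorem 3.2.**

*If $m\ge2$, Theorem 3.1 also holds for Algorithm 2.1(CBT). If $m=1$, it holds for that algorithm with "2-step Q-quadratically" in place of "$m$-step Q-quadratically."*

**Proof.** Suppose that $k\ge2$ and $x_1,\dots,x_k\in N$. Then $g_k-g_{k-1}=As_{k-1}$, where

$$A=\int_0^1H(x_{k-1}+ts_{k-1})\,dt,\qquad \|A-I\|\le L\max\{\|x_{k-1}\|,\|x_k\|\}\le\tfrac12 .$$

By Lemma 3.1 with $U=s_{k-1}$, the matrix $\bar B_k$ is positive definite and $\nu(\bar B_k)\le5^k\nu(B_1)$. For $k>m$, (3.2) and (3.4) give

$$\|\bar B_k^{-1}-I\|\le(3c+8L)\,\bar\delta_k,\qquad\text{where }\bar\delta_k=\max\{\delta_k,\|x_{k-1}\|\}.$$

The proof of Theorem 3.1 used the matrices only through positive definiteness, (3.4), and (3.6). It therefore applies with $\bar B_k$, $3c+8L$, and $\bar\delta_k$ in place of $B_k$, $c$, and $\delta_k$.

If $m\ge2$, then $\bar\delta_k=\delta_k$ and we obtain (3.8). If $m=1$, we obtain $\|x_{k+1}\|\le c_1\|x_{k-1}\|\,\|x_k\|\le c_1\|x_{k-1}\|^2$ for $k\ge3$. □

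BSS state their Theorem 3.2 without excluding $m=1$. That case, in which the whole Hessian is available at every step, lies outside their intended setting, and the 1-step Q-quadratic rate can fail in it.

To see this, take $n=q=1$, $f(x)=\frac12x^2+\frac13x^3+\frac14x^4$, $B_1=1$, and a small $x_1\ne0$. The calculation leading to (3.5) shows that all steplengths equal 1, including the first because $B_1=H_*$. Thus $x_2=-x_1^2-x_1^3\neq0$, and from then on (CBT) is the secant method:

$$x_{k+1}=x_{k-1}x_k\,\frac{1+x_{k-1}+x_k}{1+x_{k-1}+x_k+x_{k-1}^2+x_{k-1}x_k+x_k^2}.$$

No iterate is zero, and $|x_{k+1}|/x_k^2=(1+o(1))\,|x_{k-1}/x_k|\to\infty$.

## 4. Conclusions.

We have derived the main theorem of BSS from the identity $P_k\cdots P_{k-m+1}=0$. By (3.3), this identity says that near the minimizer, for $k>m$, the matrix $B_k$ is determined by the last $m$ pairs $(U_j,V_j)$ alone. Its error is therefore governed by the last $m$ iterates, and both convergence rates follow from the single estimate (3.8).

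Global minimality and the size of $B_1$ enter only in (3.6) and (3.7), which keep the first $m$ steps short. The level set argument of BSS uses a slightly stronger property, namely that the infimum of $f$ outside each neighborhood of $x_*$ exceeds $f(x_*)$. If that property is assumed, this part of our proof can be omitted, because the decrease of $f$ alone keeps the iterates in the ball of radius $\rho$. The radius $\varepsilon$ is then independent of $B_1$.
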